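# A Short Proof of Reward Redistribution for CVaR MDPs using a Comparison Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The static conditional value-at-risk (CVaR) of a discounted return can be optimized by dynamic programming once a running budget is added to the state. Muni, Taboga, Derman, Bacon and Delage (2026) showed that this can be done with a Bellman operator that contracts on all bounded functions, and they bounded the effect of rounding the budget. We give a short, self-contained proof of their fixed-point theorem. It writes the redistributed reward as the integral of an indicator, and compares the fixed point with the objective through one scalar recursion. The same recursion proves both of their discretization theorems, with the original hypotheses and constants. It also shows that, on the uniform grid, the factor $1/\alpha$ in their error bounds can be deleted.

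## 1. Introduction

Dynamic programming (DP) handles the expected return well because that objective splits into an immediate reward and a continuation value. An agent concerned with its worst outcomes may prefer the CVaR of the return, which does not split in this way. Bäuerle & Ott (2011) restored a recursion by recording past rewards in a budget variable, at the price of an unbounded value function.

Muni et al. (2026) center this value function, which makes it bounded and spreads the reward over time. Their main result, Theorem 4.2, identifies the centered value as the unique bounded fixed point of a contraction and shows that the budget may be clipped. Their Theorems 5.3 and 5.4 control the loss from rounding the budget. The three proofs take seven auxiliary lemmas and two inductions on the horizon.

Most of that work establishes properties of optimal value functions and their iterates. We avoid it by fixing one policy and following the expected gap between the realized objective and the fixed point. Each bound then reduces to an inequality in three real variables: a reward, a future return and a budget.

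Our contributions are the following:

- A proof of the fixed-point theorem that needs no principle of optimality, no pasting of policies and no case analysis. Beyond elementary probability, it uses only Banach's fixed-point theorem.
- A derivation of both discretization theorems from the same argument, by adding a constant to a test function.
- A discretization bound for the uniform grid that does not depend on the risk level $\alpha$.

## 2. Related Works

Budget augmentation for CVaR is due to Bäuerle & Ott (2011). Bäuerle & Rieder (2014) treat general utilities and identify the infinite-horizon value by a sandwich argument. The operators studied here, and the statements of our Theorems 4.3, 5.1 and 5.2, are those of Muni et al. (2026).

The redistributed reward is an instance of potential-based shaping (Ng et al., 1999). It is also the case $f(x)=\min(x,0)$ of the reward design of Ávila Pires et al. (2025, Theorem 20), so the identity in our Lemma 4.1(a) is known. That reduction gives the shortest other route we know to the fixed-point equation: telescope the rewards, then invoke the optimality theorem for discounted MDPs on the uncountable augmented space. Xia (2026) uses a similar centering for the Omega ratio. This route leaves the optimization over policies to the cited theorem, and needs further arguments for clipping and rounding.

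Our comparison lemma adapts the classical verification argument of DP (Blackwell, 1965; Puterman, 1994), with a test function evaluated at the still unobserved future return. For the exact operator, this merges telescoping and verification into one step. The larger saving is that the step also applies after rounding, when the rewards no longer telescope. Its closest precursor is the pathwise inequality for downward rounding that Muni et al. use inside the induction proving their Theorem 5.4.

For finite horizons, Bastani et al. (2022) and Wang et al. (2023) analyze discretized rewards. The view of rounding as a bounded displacement of the return, which underlies Proposition 5.3, comes from that line of work.

## 3. Background

**Notation.** We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### 3.1 Discounted MDPs

We consider measurable state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P_{s,a}$, an initial state $\bar s_0$, and a discount $\gamma\in(0,1)$. The reward $r$ is measurable, with $|r|\le r_{\max}$ for some $r_{\max}>0$. Let $\Pi^{\rm H}$ be the set of randomized history-dependent policies, and let $\mathbb E^\pi_s$ denote expectation under $\pi$ from state $s$. Put

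$$R=\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad r_\gamma=\frac{r_{\max}}{1-\gamma},\qquad \mathrm p(z)=\max(-r_\gamma,\min(z,r_\gamma)).$$

Every return lies in the interval $Y=\big[\frac{\inf r}{1-\gamma},\frac{\sup r}{1-\gamma}\big]\subseteq[-r_\gamma,r_\gamma]$. If $\rho$ is a value of $r$ and $y\in Y$, then $\rho+\gamma y\in Y$.

### 3.2 Conditional Value-at-Risk

For $\alpha\in(0,1]$, we use the formula of Rockafellar & Uryasev (2000), as Muni et al. do in their proofs:

$$\mathrm{CVaR}^\pi_\alpha=\sup_{\eta\in\mathbb R}\Big\{\eta-\tfrac1\alpha\,\mathbb E^\pi_{\bar s_0}[(\eta-R)_+]\Big\},\qquad \Psi^*=\sup_{\pi\in\Pi^{\rm H}}\mathrm{CVaR}^\pi_\alpha .$$

Define the centered objective and its optimal value by

$$F(y,z)=z_--(y+z)_-,\qquad J^\pi(s,z)=\mathbb E^\pi_s[F(R,z)],\qquad \bar v^*=\sup_{\pi\in\Pi^{\rm H}}J^\pi .$$

For a bounded function $v$ on $\mathcal S\times\mathbb R$, let

$$\Psi[v]=\sup_{z\in\mathbb R}\Big\{\frac{v(\bar s_0,z)-z_-}{\alpha}-z\Big\}. \tag{1}$$

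Substituting $\eta=-z$, and then exchanging two suprema, gives

$$\mathrm{CVaR}^\pi_\alpha=\Psi[J^\pi],\qquad \Psi^*=\Psi[\bar v^*]. \tag{2}$$

### 3.3 Augmented Bellman Operators

Let $\mathcal L_\infty$ be the Banach space of bounded measurable functions on $\mathcal S\times\mathbb R$, with the sup-norm. For a Borel map $g:\mathbb R\to\mathbb R$, define

$$[T_gv](s,z)=\max_{a\in\mathcal A}\Big\{F(r(s,a),z)+\gamma\,\mathbb E_{s'\sim P_{s,a}}\Big[v\Big(s',g\Big(\frac{r(s,a)+z}{\gamma}\Big)\Big)\Big]\Big\}. \tag{3}$$

The CVaR Bellman operator of Muni et al. is $\bar T=T_{\rm id}$. As is implicit in their use of $\max$ and $\arg\max$, the maximum in (3) is taken to be attained by a measurable choice of action. This is automatic when $\mathcal A$ is finite. If $\mathcal S$ is finite too, the proofs below also apply to all bounded functions, measurable or not.

## 4. A Comparison Principle for Static CVaR

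The function $F$ is both the objective and the per-step reward. Since $\xi\mapsto-(\xi+z)_-$ is continuous with slope $\mathbf 1\{\xi<-z\}$, it has the familiar layer-cake form

$$F(y,z)=\int_0^y\mathbf 1\{\xi<-z\}\,d\xi , \tag{4}$$

where the integral is oriented. In particular, $|F(y,z)|\le|y|$. We need three more properties (proof in Appendix A.1).

**Lemma 4.1.** *For real $\rho,y,z,z'$:*

*(a) $F(\rho+\gamma y,z)=F(\rho,z)+\gamma F\big(y,(\rho+z)/\gamma\big)$.*

*(b) If $|y|\le r_\gamma$, then $F(y,\mathrm p(z))=F(y,z)$.*

*(c) If $y\le0$ and $z'\le z$, then $0\le F(y,z)-F(y,z')\le z-z'$.*

The bound $|F(y,z)|\le|y|$ shows that $T_g$ maps $\mathcal L_\infty$ to itself. Replacing $v$ by $w$ changes each term of the maximum in (3) by at most $\gamma\|v-w\|_\infty$. Hence **$T_g$ is a $\gamma$-contraction**, and by Banach's theorem it has a unique fixed point $v_g\in\mathcal L_\infty$.

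Along a trajectory, write $r_t=r(s_t,a_t)$ and define the budgets

$$z_0=z,\qquad z_{t+1}=g\big((r_t+z_t)/\gamma\big). \tag{5}$$

The *greedy policy* $\pi^g_z\in\Pi^{\rm H}$ plays, at time $t$, an action attaining the maximum in $[T_gv_g](s_t,z_t)$.

For a bounded Borel test function $H:Y\times\mathbb R\to\mathbb R$, define its *defect* by

$$D(\rho,y,z)=H(\rho+\gamma y,z)-F(\rho,z)-\gamma H(y,g(x)),\qquad x=\frac{\rho+z}{\gamma}. \tag{6}$$

Here $\rho$ ranges over the values of $r$, $y$ over $Y$, and $z$ over $\mathbb R$. The defect involves neither transitions nor policies, yet its sign determines how $H$ compares with $v_g$ (proof in Appendix A.2).

**Lemma 4.2 (Comparison).** *For all $(s,z)$:*

*(a) If $D\le0$ everywhere, then $\mathbb E^\pi_s[H(R,z)]\le v_g(s,z)$ for every $\pi\in\Pi^{\rm H}$.*

*(b) If $D\ge0$ everywhere, then $\mathbb E^\pi_s[H(R,z)]\ge v_g(s,z)$ for $\pi=\pi^g_z$.*

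The main theorem is the case $H=F$ and $g=\mathrm{id}$, where the defect vanishes (proof in Appendix A.3). Rewards may have either sign.

**Theorem 4.3 (Muni et al., 2026, Theorem 4.2).** *The operator $\bar T$ is a $\gamma$-contraction on $\mathcal L_\infty$, its unique fixed point there is $\bar v^*$, and $\bar v^*(s,z)=\bar v^*(s,\mathrm p(z))$ for all $(s,z)$. The supremum defining $\bar v^*(s,z)$ is attained by $\pi^{\rm id}_z$.*

## 5. Discretized Bellman Operators

Let $\mathrm l,\mathrm u:\mathbb R\to\mathbb R$ be non-decreasing, with $\mathrm l(z)\le z\le\mathrm u(z)$. For $\mathrm e\in\{\mathrm l,\mathrm u\}$, take $g=\mathrm p\circ\mathrm e$ and write $\bar T^{\rm e}$, $\bar v^{*,\rm e}$ and $\pi^{\rm e}_z$ for $T_g$, $v_g$ and $\pi^g_z$. Set

$$\delta_{\rm e}=\sup_z|\mathrm e(z)-z|,\qquad \bar\Delta_{\rm e}=\frac{\gamma\,\delta_{\rm e}}{1-\gamma},\qquad \Psi^{\rm e}=\Psi[\bar v^{*,\rm e}].$$

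A bound containing an infinite $\bar\Delta_{\rm e}$ holds trivially. Test functions of the form $F+\text{constant}$ give the next two theorems (proofs in Appendices A.4 and A.5).

**Theorem 5.1 (Muni et al., 2026, Theorem 5.3).** *Each $\bar T^{\rm e}$ is a $\gamma$-contraction with unique fixed point $\bar v^{*,\rm e}$. If $r\le0$, these fixed points are non-decreasing in $z$ and*

$$\bar v^*-\bar\Delta_{\rm l}\le\bar v^{*,\rm l}\le\bar v^*\le\bar v^{*,\rm u}\le\bar v^*+\bar\Delta_{\rm u}.$$

**Theorem 5.2 (Muni et al., 2026, Theorem 5.4).** *If $r\le0$, then $\Psi^*$ is attained by a policy and*

$$\Psi^*-\bar\Delta_{\rm l}/\alpha\le\Psi^{\rm l}\le\Psi^*\le\Psi^{\rm u}\le\Psi^*+\bar\Delta_{\rm u}/\alpha .$$

*Whenever $z$ attains the supremum (1) for $\bar v^{*,\rm l}$, the policy $\pi=\pi^{\rm l}_z$ satisfies $\Psi^{\rm l}\le\mathrm{CVaR}^\pi_\alpha\le\Psi^*$.*

The table shows what replaces each step of the original proofs.

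| Step in Muni et al. (2026) | Replacement |
|---|---|
| Exchange of an expectation with a maximum over policies (Lemma B.2) | Lemma 4.2 with zero defect |
| Three cases for clipping (Lemma B.3) | Clipping does not change the integrand in (4) |
| Secant inequalities and Lipschitz case analyses (Lemmas B.4, B.6, B.7) | Lemma 4.1(c), the length of an interval |
| Induction ordering three sequences of iterates (Proposition 5.2), then a perturbation series | Four sign checks of one defect |
| Policy-evaluation operator and a second induction (proof of Theorem 5.4) | The first of those four checks |

Shifting the budget inside the test function gives a sharper result (proof in Appendix A.6). The theorems above do not depend on it.

**Proposition 5.3.** *Suppose that $r\le0$, that $\delta_{\rm l},\delta_{\rm u}<\infty$, and that $\mathrm l(r_\gamma)=r_\gamma$ and $\mathrm u(-r_\gamma)=-r_\gamma$. Then, for every $\alpha\in(0,1]$,*

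$$\Psi^*-\bar\Delta_{\rm l}\le\Psi^{\rm l}\qquad\text{and}\qquad\Psi^{\rm u}\le\Psi^*+\bar\Delta_{\rm u}.$$

*The first bound can fail without the condition $\mathrm l(r_\gamma)=r_\gamma$.*

The endpoint conditions hold for rounding down and up to multiples of $\Delta=r_\gamma/K$, with $K$ a positive integer, which is the uniform grid of Muni et al. On that grid, the policy of Theorem 5.2 loses at most $\gamma\Delta/(1-\gamma)$ at every risk level.

## 6. Conclusion and Future Directions

One comparison lemma yields the fixed point of the CVaR Bellman operator, its two-sided approximation under rounding, and the guarantee for the executed policy. We have not revisited the Q-learning convergence result of Muni et al., which applies standard stochastic approximation to the finite augmented MDP. It remains to be seen whether the $\alpha$-independent bound has an analogue when the fixed point is only estimated from samples.

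## Impact Statement

This paper shortens and sharpens the analysis of existing algorithms. It introduces no new system or data.

## Appendix A. Proofs of Theoretical Results

Throughout, $x=(\rho+z)/\gamma$, as in (6).

### A.1 Proof of Lemma 4.1

(a) By positive homogeneity, $\gamma F(y,x)=(\rho+z)_--(\rho+\gamma y+z)_-$. Add $F(\rho,z)=z_--(\rho+z)_-$.

(b) For $|\xi|<r_\gamma$, we have $z<-\xi$ if and only if $\mathrm p(z)<-\xi$. So the integrand in (4) is unchanged.

(c) By (4), the difference is the length of $[y,0]\cap[-z,-z')$. ∎

### A.2 Proof of Lemma 4.2

Fix $s$, $z$ and $\pi$, write $\mathbb E=\mathbb E^\pi_s$, and define $z_t$ by (5). Given the history through $a_t$, the budget $z_{t+1}$ is determined and $s_{t+1}$ has law $P_{s_t,a_t}$. The equation $v_g=T_gv_g$ and the tower property therefore give

$$\mathbb E[v_g(s_t,z_t)]\ \ge\ \mathbb E\big[F(r_t,z_t)+\gamma v_g(s_{t+1},z_{t+1})\big], \tag{7}$$

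with equality if $\pi=\pi^g_z$.

Let $R_t=\sum_{k\ge0}\gamma^kr_{t+k}\in Y$. Since $R_t=r_t+\gamma R_{t+1}$, definition (6) says that on every trajectory

$$H(R_t,z_t)=F(r_t,z_t)+\gamma H(R_{t+1},z_{t+1})+D(r_t,R_{t+1},z_t).$$

Take expectations and subtract (7). The bounded sequence $d_t=\mathbb E[H(R_t,z_t)-v_g(s_t,z_t)]$ then satisfies

$$d_t\le\gamma d_{t+1}+\mathbb E[D(r_t,R_{t+1},z_t)],$$

with equality if $\pi=\pi^g_z$. In case (a), $d_0\le\gamma^td_t\to0$. In case (b), $d_0\ge\gamma^td_t\to0$. Since $d_0=\mathbb E[H(R,z)]-v_g(s,z)$, both claims follow. ∎

### A.3 Proof of Theorem 4.3

Section 4 showed that $\bar T=T_{\rm id}$ is a $\gamma$-contraction with a unique fixed point $v_{\rm id}$. By Lemma 4.1(a), the test function $H=F$ has zero defect. Both parts of Lemma 4.2 apply, so $J^\pi(s,z)\le v_{\rm id}(s,z)$ for every $\pi$, with equality for $\pi^{\rm id}_z$. Thus $\bar v^*=v_{\rm id}$.

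By Lemma 4.1(b), $J^\pi(s,\mathrm p(z))=J^\pi(s,z)$ for every $\pi$. Taking the supremum over $\pi$ gives the clipping identity. ∎

### A.4 Proof of Theorem 5.1

Monotone maps are Borel, so contraction and uniqueness were shown in Section 4. Now let $r\le0$.

The maps $F(\rho,\cdot)$ are non-decreasing by Lemma 4.1(c), and so is $\mathrm p\circ\mathrm e$. Hence $\bar T^{\rm e}$ preserves monotonicity in $z$, and $\bar v^{*,\rm e}=\lim_k(\bar T^{\rm e})^k0$ is non-decreasing in $z$.

By Lemma 4.1(a,b), the test function $H=F+c$ has defect

$$D=(1-\gamma)c+\gamma\big[F(y,x)-F(y,\mathrm e(x))\big].$$

By Lemma 4.1(c), the bracket lies in $[0,\delta_{\rm l}]$ for $\mathrm e=\mathrm l$ and in $[-\delta_{\rm u},0]$ for $\mathrm e=\mathrm u$. Since $(1-\gamma)\bar\Delta_{\rm e}=\gamma\delta_{\rm e}$, Lemma 4.2 gives the following at each $(s,z)$.

| $\mathrm e$ | $c$ | Defect | Conclusion |
|---|---|---|---|
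| $\mathrm l$ | $0$ | $D\ge0$ | $\bar v^{*,\rm l}\le J^\pi$ for $\pi=\pi^{\rm l}_z$ |
| $\mathrm l$ | $-\bar\Delta_{\rm l}$ | $D\le0$ | $J^\pi-\bar\Delta_{\rm l}\le\bar v^{*,\rm l}$ for all $\pi$ |
| $\mathrm u$ | $0$ | $D\le0$ | $J^\pi\le\bar v^{*,\rm u}$ for all $\pi$ |
| $\mathrm u$ | $\bar\Delta_{\rm u}$ | $D\ge0$ | $\bar v^{*,\rm u}\le J^\pi+\bar\Delta_{\rm u}$ for $\pi=\pi^{\rm u}_z$ |

As $\bar v^*=\sup_\pi J^\pi$, the four rows give the four inequalities. ∎

### A.5 Proof of Theorem 5.2

The functional (1) is monotone and satisfies $\Psi[v+c]=\Psi[v]+c/\alpha$. Applying it to the inequalities of Theorem 5.1 and using (2) gives the displayed chain.

Let $z$ attain (1) for $\bar v^{*,\rm l}$, and let $\pi=\pi^{\rm l}_z$. The first row of the table in Appendix A.4 gives

$$\Psi^{\rm l}=\frac{\bar v^{*,\rm l}(\bar s_0,z)-z_-}{\alpha}-z\le\frac{J^\pi(\bar s_0,z)-z_-}{\alpha}-z\le\mathrm{CVaR}^\pi_\alpha\le\Psi^*.$$

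For attainment, consider the expression maximized in (1) with $v=\bar v^*$. It is continuous in $z$ by Lemma 4.1(c). By the clipping identity, it is non-decreasing for $z\le-r_\gamma$ and decreasing for $z\ge r_\gamma$. It therefore has a maximizer $z^*$, and $\pi^{\rm id}_{z^*}$ attains $\Psi^*$ by Theorem 4.3 and (2). ∎

### A.6 Proof of Proposition 5.3

For $y\le0$, formula (4) gives $y\le F(y,z)\le0$, with $F(y,z)=y$ when $z\le0$ and $F(y,z)=0$ when $z\ge-y$. We also use the identity $\bar\Delta_{\rm e}/\gamma=\bar\Delta_{\rm e}+\delta_{\rm e}$.

**Lower envelope.** Put $c=\bar\Delta_{\rm l}$. Let $H(y,z)=F(y,z-c)$ for $z<r_\gamma$, and $H(y,z)=0$ otherwise. For $y\in Y$, the facts above give $H(y,z)\ge F(y,z-c)$ and $H(y,\mathrm p(z))=H(y,z)$.

If $z\ge r_\gamma$, then $x\ge(r_\gamma-r_{\max})/\gamma=r_\gamma$ and hence $\mathrm l(x)\ge r_\gamma$. All three terms of (6) vanish. If $z<r_\gamma$, then Lemma 4.1(a,c) and $x-c/\gamma\le\mathrm l(x)-c$ give

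$$H(\rho+\gamma y,z)=F(\rho,z-c)+\gamma F(y,x-c/\gamma)\le F(\rho,z)+\gamma H(y,\mathrm l(x)).$$

So $D\le0$, and Lemma 4.2(a) yields

$$\bar v^*(s,z-\bar\Delta_{\rm l})\le\bar v^{*,\rm l}(s,z). \tag{8}$$

**Upper envelope.** Put $c=\bar\Delta_{\rm u}$. Let $H(y,z)=F(y,z+c)$ for $z>-r_\gamma$, and $H(y,z)=y$ otherwise. Now $H(y,z)\le F(y,z+c)$, and again $H(y,\mathrm p(z))=H(y,z)$.

If $z\le-r_\gamma$, then $x\le-r_\gamma$ and hence $\mathrm u(x)\le-r_\gamma$. Thus $D=(\rho+\gamma y)-\rho-\gamma y=0$. If $z>-r_\gamma$, then $x+c/\gamma\ge\mathrm u(x)+c$ gives

$$H(\rho+\gamma y,z)=F(\rho,z+c)+\gamma F(y,x+c/\gamma)\ge F(\rho,z)+\gamma H(y,\mathrm u(x)).$$

So $D\ge0$, and Lemma 4.2(b) yields

$$\bar v^{*,\rm u}(s,z)\le\bar v^*(s,z+\bar\Delta_{\rm u}). \tag{9}$$

**Outer optimization.** Suppose that $c\ge0$ and $v(s,z)\le w(s,z+c)$ for all $(s,z)$. Since $(z+c)_-\le z_-$,

$$\frac{v(\bar s_0,z)-z_-}{\alpha}-z\le\frac{w(\bar s_0,z+c)-(z+c)_-}{\alpha}-(z+c)+c .$$

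Hence $\Psi[v]\le\Psi[w]+c$. Applying this to (8) and (9) proves both bounds.

**The endpoint condition.** Take one state and one action, with $r\equiv-1$, $r_{\max}=1$, $\gamma=1/2$ and $\mathrm l(z)=z-2$. Then $r_\gamma=\bar\Delta_{\rm l}=2$ and $\Psi^*=-2$. The budgets obey $z_{t+1}=\mathrm p(2z_t-4)$, so from any start $z_1\le2$ and $z_t\le0$ for $t\ge2$. Iterating the fixed-point equation gives

$$\bar v^{*,\rm l}(\bar s_0,z)=\sum_{t\ge0}2^{-t}F(-1,z_t)\le-\tfrac12 .$$

Since $-z_-/\alpha-z\le0$ for every $z$, it follows that $\Psi^{\rm l}\le-1/(2\alpha)$. Thus $\Psi^*-\Psi^{\rm l}\ge1/(2\alpha)-2$, which exceeds $\bar\Delta_{\rm l}$ when $\alpha<1/8$. ∎
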